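# Does a variance map cost as much as a sample? Worst-case call counts for the diffusion ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual reference for a diffusion uncertainty map is the per-voxel variance of an ensemble of reverse chains. We ask how many network calls this map requires. We work in the worst case over $d$-voxel laws with norm at most $\sqrt d$ and bounded average fourth moment, which includes all laws on $[-1,1]^d$. The map must have a small fixed mean absolute error. Let $\varepsilon$ bound the root-mean-square error of the noise prediction, in Euclidean norm over all voxels, at every noise level.

When $\varepsilon$ is a small inverse polylogarithm, one sample is known to cost $\widetilde\Theta(d)$ calls. We prove that the variance map costs $\widetilde\Theta(\sqrt d)$. The optimal estimator stops a few reverse chains early and probes their endpoints without differentiating. The lower bound holds for every adaptive algorithm, even one that receives the exact Jacobian with each call.

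When $\varepsilon$ is a small inverse polynomial, one sample costs $\widetilde\Theta(\sqrt d)$ calls. We prove that the map costs $\widetilde\Theta(d^{1/4})$, provided the ideal denoiser's Jacobian has polylogarithmic norm at typical inputs of one specified noise level. Without that condition the exponent lies between $1/4$ and $2/7$, and we do not determine it.

## 1 Introduction

Ribas and Oliveras Tous [1] compare three routes to a per-voxel uncertainty map: an ensemble of reverse chains, the Tweedie diagonal, and a residual probe attached to one chain. They charge each route in network evaluations, and the ensemble is their reference. On brain MRI their probe competes with twenty chains inside tissue at a sixteenth of the cost. On lung CT it trails the ensemble.

These results leave open what the reference itself must cost. An ensemble pays for whole images and keeps only their marginal second moments. Perhaps those moments can be had from a fixed number of probes. Perhaps any reliable method must, in effect, generate an image.

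We show that neither is true in the worst case. At both ends of the range of score accuracy, the map costs the square root of what a single sample costs. At the accurate end this statement needs a Jacobian condition, (J), defined in Sec. 3.

| Score error | One sample [3, 4] | Variance map (this paper) |
|---|---|---|
| $\varepsilon=(\log d)^{-a}$, fixed $a\ge4$ | $\widetilde\Theta(d)$ | $\widetilde\Theta(\sqrt d)$ |
| $\varepsilon=d^{-b}$, fixed $b>0$ | $\widetilde\Theta(\sqrt d+d\varepsilon^2)$ | $\widetilde O(d^{1/3}+\varepsilon\sqrt d)$ |
| $\varepsilon=d^{-b}$, fixed $b\ge30$ | $\widetilde\Theta(\sqrt d)$ | $\widetilde O(d^{2/7})$ and $\widetilde\Omega(d^{1/4})$; $\widetilde\Theta(d^{1/4})$ under (J) |

The middle column is the unrestricted worst-case cost of a slightly smoothed sample at fixed accuracy. Tildes hide powers of $\log d$.

The exponents come from a balance. Running a chain for longer costs more, but it leaves a posterior whose covariance is cheaper to probe. We stop where the two costs meet. The lower bounds show that, in the two tight cases, no other use of the network does better.

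## 2 Related work and the missing comparison

**The cost of a sample.** Xun and Price [2] proved an $\widetilde\Omega(\sqrt d)$ lower bound by hiding a random codebook of unknown size. Wang and Zhang [3] and Chen et al. [4] then established the rate $\widetilde\Theta(\sqrt d+d\varepsilon^2)$. Those lower bounds rest on the need to output a hidden codeword, which a variance map need not do.

We borrow the unknown-size codebook from [2], and the mixture of sizes with a likelihood cutoff from [3, 4]. The new task is to keep the variances hidden as well. Our upper bounds for small $\varepsilon$ use the sampler of [4] as a black box.

**Covariance from a denoiser.** Derivatives of the ideal denoiser give posterior moments at one noise level [5]. Correlating an output with injected noise is the device of Monte-Carlo SURE [6], and our first probe is of that kind. The chain analysis is the usual Girsanov argument in localisation coordinates [7, 8].

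**Diagonal estimation.** We use Gaussian range finding [9], deflation for diagonals [10], and estimation through a polynomial square root [11, 12]. Trading deflation rank against polynomial degree follows [13]. We claim none of these tools.

For lower bounds, Amsel et al. [14] treat a different error criterion. The block Krylov reduction of [15] replaces $K$ products by about $K^2$, a loss we cannot afford. Appendix D instead combines standard Gaussian conditioning with a trace identity.

## 3 Diagnosis: can a fixed budget deliver the ensemble map?

**What is computed.** Fix the conditioning, such as a baseline scan, and let $X\in\mathbb R^d$ have the law to be sampled. We assume throughout that
$$|X|^2\le d\ \text{ almost surely},\qquad \sum_i\mathbb E X_i^4\le d. \tag{1}$$
The target is the map $v_i=\operatorname{Var}(X_i)$.

**What a call returns.** Let $\theta_t=tX+B_t$, with $B$ an independent Brownian motion. Then $\theta_t/t$ is the image at noise variance $1/t$. Write
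$$m_t(\theta)=\mathbb E[X\mid\theta_t=\theta],\qquad \Sigma_t(\theta)=\operatorname{Cov}(X\mid\theta_t=\theta)=\nabla m_t(\theta).$$
The network is any family of Borel maps $D_t$ with
$$t\,\mathbb E|D_t(\theta_t)-m_t(\theta_t)|^2\le\varepsilon^2\qquad\text{for all }t>0. \tag{2}$$
The left side is the excess noise-prediction loss, and (2) is the accuracy assumption of [2, 4]. A call returns $D_t(\theta)$ at an adaptively chosen pair $(t,\theta)$.

An algorithm is *$\delta$-accurate* if, whenever (1) and (2) hold, it returns $\hat v$ with
$$\|\hat v-v\|_1\le\delta d$$
with probability at least $2/3$. An ideal ensemble of $O(\delta^{-2})$ samples has this guarantee.

**A Jacobian condition.** The Jacobian of the ideal denoiser with respect to the noisy image is $t\Sigma_t$. For a known $L\ge1$, some statements assume
$$\Pr\big(\|t\Sigma_t(\theta_t)\|>L\big)\le 1/\log d\qquad\text{at } t=d^{-1/2}. \tag{J}$$

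Below, $c$ and $C$ are absolute constants unless subscripted, and $d$ is large in terms of the fixed parameters.

### 3.1 A certain model and an uncertain one can look identical

**Theorem 1.** *Let $\delta<1/8$. Every $\delta$-accurate algorithm makes at least*

- *(a) $c\,\varepsilon^3\sqrt d/(\log d)^{3/2}$ calls, if $d^{-1/6}\le\varepsilon\le1$;*
- *(b) $\exp(c\varepsilon^2)$ calls, if $C\le\varepsilon^2\le d$.*

*Both bounds hold for laws on $[-1,1]^d$, and even if each call also returns all derivatives of $D_t$ at the query point.*

The proof (App. A) compares a law with no uncertainty to one with variance at least $1/4$ at every voxel. Until $t\approx\varepsilon/\sqrt d$, the effect of that variance on the denoiser fits inside the permitted error. By then the second law has split into clusters that are hard to find.

Part (b) explains why $\varepsilon$ is taken small. Once $\varepsilon^2\gg\log d$, no polynomial budget suffices.

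### 3.2 Accuracy does not remove the dimension

**Theorem 2.** *There is an absolute $\delta_0>0$ with the following property. For fixed $b>0$, $\delta\le\delta_0$ and $\varepsilon\ge d^{-b}$, every $\delta$-accurate algorithm makes at least $c_b\,d^{1/4}/\log d$ calls. This holds even if accuracy is required only for laws satisfying (J) with $L=1$, and each call also returns one Jacobian–vector product.*

Now the permitted error is too small to conceal the variance, so we conceal it behind correlations (Apps. D and E). For $t\le d^{-1/2}$ the network acts as a matrix whose diagonal takes order $d^{1/4}$ products to recover. To learn more at larger $t$, the algorithm must first find a transition hidden among nearly $d^{1/4}$ windows.

## 4 Response: stop the chain early, then probe

For the upper bounds we project $D_t$ onto the ball of radius $\sqrt d$. This preserves (2).

### 4.1 Estimator and cost

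Run $J$ independent chains as far as precision $2T$, giving endpoints $\theta^{(j)}$. For each endpoint draw $K=\lceil1/T\rceil$ standard Gaussian vectors $\zeta_{jk}$ and evaluate
$$y_{jk}=D_T\big(\tfrac12\theta^{(j)}+\sqrt{T/2}\,\zeta_{jk}\big).$$
With bars for averages over $(j,k)$ and $\odot$ for voxel-wise products, report
$$\hat v=\overline{y\odot y}-\bar y\odot\bar y+\sqrt{2/T}\;\overline{\zeta\odot y}. \tag{3}$$
The first two terms measure the variance already resolved at precision $T$. The last term measures what remains, by correlating the response with the injected noise.

**Theorem 3.** *Let $0<\delta<1/2$ and $\varepsilon\le c\delta/\sqrt{\log(d/\delta)}$. With $T=d^{-1/2}$, $J=\lceil C\delta^{-2}\rceil$ and Euler chains, estimator (3) is $\delta$-accurate. It uses $O(\delta^{-4}\sqrt d)$ forward calls, all at $t\le2/\sqrt d$.*

A faster chain extends the saving to every smaller $\varepsilon$.

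**Corollary 4.** *For fixed $\delta$ and $\varepsilon\le c_\delta/\log^3d$, there is a $\delta$-accurate algorithm using $\widetilde O_\delta(d^{1/3}+\varepsilon\sqrt d)$ forward calls.*

Both are proved in App. B.

### 4.2 Accurate scores allow a Gaussian last step

With small $\varepsilon$, finite differences give reliable products with $\Sigma_t(\theta)$. We can then remove its largest eigenvalues and draw from a Gaussian with the remaining covariance. That draw is not a plausible image, but it has the second moments we need.

**Theorem 5.** *Fix $\delta>0$ and let $\varepsilon\le d^{-30}$. There are algorithms that are*

- *(a) $\delta$-accurate, using $\widetilde O_\delta(d^{2/7})$ forward calls;*
- *(b) $\delta$-accurate on laws satisfying (J), using $\widetilde O_\delta(\sqrt L\,d^{1/4})$ forward calls.*

The proof is in App. C.

### 4.3 Where the bounds meet

Fix $\delta\le\min(\delta_0,1/10)$. For $\varepsilon=(\log d)^{-a}$ with fixed $a>1/2$, Theorems 1 and 3 give the optimal count $\widetilde\Theta(\sqrt d)$. For $\varepsilon=d^{-b}$ with fixed $b\ge30$ and polylogarithmic $L$, Theorems 2 and 5 give $\widetilde\Theta(d^{1/4})$ under (J).

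## 5 Discussion and limitations

**What the lower bounds cover.** They apply to Hutchinson estimators, residual probes and ensembles alike, whatever noise levels are used. A fixed-length chain with a fixed number of probes therefore cannot be accurate for all laws in (1) as the resolution grows. A separately trained variance head carries additional information and is outside the model.

**What is not settled.** Without (J), the exponent for accurate scores lies in $[1/4,2/7]$. The bounds also fail to match at intermediate $\varepsilon$. We have not optimised the exponent $30$ or the dependence on $\delta$.

**Scope.** The counts are worst-case and asymptotic, and the hard networks are constructed rather than trained. Assumption (2) sums the error over voxels and is demanding. The loss is additive, so it controls rankings only between voxels whose variances are well separated. We do not explain the sign reversal or the change-region failure reported in [1].

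## 6 Conclusion

Under (1) and (2), the ensemble's variance map is polynomially cheaper than one member of the ensemble, yet its cost must grow with resolution. In both regimes where we determine that cost, an early-stopped chain followed by local probes attains it.

## References

1. V. Ribas, A. Oliveras Tous. Is your uncertainty map wrong, or is its target? arXiv:2609.33786.
2. Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
3. S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
4. F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
5. H. Manor, T. Michaeli. On the posterior distribution in denoising. arXiv:2309.13598.
6. S. Ramani, T. Blu, M. Unser. Monte-Carlo SURE. *IEEE Trans. Image Process.*, 2008.
7. A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
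8. J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR 2024.
9. N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
10. R. Baston, Y. Nakatsukasa. Stochastic diagonal estimation. arXiv:2201.10684.
11. E. Chow, Y. Saad. Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions. *SIAM J. Sci. Comput.*, 2014.
12. E. Epperly. Make the most of what you have, Sec. 17.2. arXiv:2512.15929.
13. A. Bakshi, K. Clarkson, D. Woodruff. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. STOC 2022.
14. N. Amsel et al. Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379.
15. S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS 2023.

## Appendix roadmap

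Appendices A and B prove the matching bounds for coarse scores. Appendix C proves the upper bounds for accurate scores, and Apps. D and E prove the lower bound.

We use two standard facts. Let $Z$ be a standard Gaussian matrix with $r$ rows and $k$ columns, and let $F$ be fixed. Each of the following holds with probability at least $1-e^{-s^2/2}$:
$$s_{\min}(Z)\ge\sqrt r-\sqrt k-s,\qquad \|ZF\|\le\|F\|_F+(\sqrt r+s)\|F\|. \tag{4}$$

## A Proof of Theorem 1

**Two laws.** The first is $X=0$, with network $D\equiv0$.

For the second, fix an integer $1\le n\le d/324$ and draw $n$ books. Book $j$ contains $N_j=2^{n+j}$ independent uniform words in $\{\pm1\}^d$. Let $X=0$ with probability $1/2$. Otherwise choose a uniform book and a uniform word in it. Then $\mathbb EX_i^2=1/2$ and $|\mathbb EX_i|\le1/2$, so $v_i\ge1/4$.

For each $t$ we choose a closed set $A_t$, and let $D_t=m_t$ on $A_t$ and $D_t=0$ elsewhere. Put $u=td$. By Jensen's inequality, the left side of (2) is
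$$\mathcal E_t=t\,\mathbb E[|m_t|^2;\ \theta_t\notin A_t]\le u\Pr(X\ne0,\ \theta_t\notin A_t). \tag{5}$$

We shall ensure that $\mathcal E_t\le\varepsilon^2$ always. We shall also ensure that each fixed $(t,\theta)$ has $\theta\in A_t$ with probability at most $p$ over the books.

The queries made against $D\equiv0$ are independent of the books. Off $A_t$ the reply and all its derivatives vanish. So two runs of $K$ calls, one on each law, agree except with probability $Kp$. No output is accurate for both laws, and hence $Kp\ge1/3$.

**Large precision: $u\ge144n$.** Let $A_t$ be the set of $\theta$ for which some word satisfies
$$\langle x,\theta\rangle\ge\max(3\sqrt n\,|\theta|,\ u/2).$$
By Hoeffding's inequality, a fixed $\theta$ belongs to $A_t$ with probability at most $2^{2n+1}e^{-9n/2}\le e^{-2n}$.

Given $X=x\neq0$, write $\theta_t=tx+\sqrt t\,\xi$. With probability at least $1-2e^{-u/8}$,
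$$\langle x,\theta_t\rangle\ge u/2,\qquad |\theta_t|\le\sqrt u+3u/(2\sqrt d).$$
These imply $\theta_t\in A_t$, because $u\ge144n$ and $n\le d/324$. Thus (5) gives $\mathcal E_t\le2ue^{-u/8}\le e^{-n}$.

**Part (b).** Take $n=\lfloor\varepsilon^2/324\rfloor$, and let $A_t=\varnothing$ for $u<144n$. There $\mathcal E_t\le u\le\varepsilon^2$. So $p=e^{-2n}$ works.

**Part (a).** Take
$$n=\lfloor c_0\varepsilon\sqrt{d/\log d}\rfloor,\qquad w=c_0\varepsilon^2/\log d,$$
with $c_0$ small. Then $e^{-n}\le\varepsilon^2$, so only $u<144n$ remains. For a word $x$ in book $j$, define
$$Z_x(\theta)=e^{\langle x,\theta\rangle-u/2},\qquad W_x=\frac{Z_x}{nN_j}.$$
Set
$$\mathcal B=\{|\theta|^2\le u+2\},\qquad A_t=\mathcal B\cap\{\max_xW_x\ge w\}.$$

*A fixed query rarely hits $A_t$.* On $\mathcal B$, a uniform word has $\mathbb E_xZ_x\le e^{(|\theta|^2-u)/2}\le e$. The book sizes double, so
$$\Pr(\theta\in A_t)\le\mathbb E_x\sum_jN_j\mathbf 1\{N_j\le Z_x/(wn)\}\le\frac{2e}{wn}. \tag{6}$$

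*The error outside $\mathcal B$.* Given $X$, the norm $|\theta_t|$ has mean at most $\sqrt{u+u^2/d}\le\sqrt{u+1}$ and is $\sqrt t$-Lipschitz in $\xi$. Hence
$$\Pr(\theta_t\notin\mathcal B)\le e^{-d/(8u(u+2))}\le d^{-2}.$$
This region contributes at most $u/d^2\le\varepsilon^2/2$ to $\mathcal E_t$.

*The error inside $\mathcal B$.* Let $\gamma=N(0,tI)$ and $S=\sum_xW_x$. The density of $\theta_t$ relative to $\gamma$ is $(1+S)/2$, and $m_t=\sum_xW_xx/(1+S)$. So $\mathcal B\setminus A_t$ contributes at most $t\|\sum_x\phi_x\|^2$, where
$$\phi_x=x\,W_x\mathbf 1\{W_x\le w\}\mathbf 1_{\mathcal B}\in L^2(\gamma;\mathbb R^d).$$

The $\phi_x$ are independent. For $x$ in book $j$,
$$\|\phi_x\|^2\le c_j^2:=d\int W_x^2\mathbf 1\{W_x\le w\}\,d\gamma,$$
and $c_j$ does not depend on $x$. Summing a geometric series and using $\int Z_x\,d\gamma=1$ gives $\sum_jN_jc_j^2\le2wd/n$.

At $\theta\in\mathcal B$, the mean of $\sum_x\phi_x(\theta)$ is $\mathbb E_x[xf(x)]$, where
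$$f(x)=Z_x\cdot\#\{j:Z_x\le wnN_j\}/n.$$
Here $0\le f\le e^{2n}$ and $\mathbb E_xf\le e$. For a unit vector $a$, splitting at $\langle x,a\rangle=3\sqrt n$ gives $\mathbb E_x[\langle x,a\rangle f]\le C\sqrt n$. So the mean of $\sum_x\phi_x$ has norm at most $C\sqrt n$.

By McDiarmid's inequality, with probability at least $1-1/d$ over the books,
$$t\Big\|\sum_x\phi_x\Big\|^2\le\frac{Cn}{d}\Big(n+\frac{wd\log d}{n}\Big)\le\frac{\varepsilon^2}{2}.$$
At any $t$ where this fails, redefine $A_t=\mathbb R^d$. Then (2) holds for every choice of books.

By (6), we may take $p=2e/(wn)+1/d+e^{-2n}$. Therefore $K\ge cwn$, which is (a). ∎

## B Proofs of Theorem 3 and Corollary 4

**Lemma 6.** *Let $T\le1$, and suppose the endpoints are independent exact copies of $\theta_{2T}$. Then (3) satisfies*
$$\mathbb E\|\hat v-v\|_1\le Cd\Big(\frac1{\sqrt J}+\frac{\varepsilon}{T\sqrt d}\Big).$$

*Proof.* By the Brownian bridge formula, $\theta_T=\frac12\theta_{2T}+\sqrt{T/2}\,\zeta$, with $\zeta$ standard Gaussian and independent of $(X,\theta_{2T})$. So every probe point has the law of $\theta_T$.

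First replace $D_T$ by $m=m_T(\theta_T)$, and put $W_i=m_i^2+\sqrt{2/T}\,\zeta_im_i$. Gaussian integration by parts gives
$$\mathbb E[W_i\mid\theta_{2T}]=\mathbb E\big[m_i^2+(\Sigma_T)_{ii}\mid\theta_{2T}\big]=\mathbb E\big[\mathbb E[X_i^2\mid\theta_T]\mid\theta_{2T}\big].$$
This has mean $\mathbb EX_i^2$ and second moment at most $\mathbb EX_i^4$. By (1), also $\sum_i\mathbb EW_i^2\le10d/T$.

Since $K\ge1/T$, it follows that $\sum_i\operatorname{Var}(\overline W_i)\le11d/J$. Likewise $\mathbb E|\bar m-\mathbb EX|^2\le d/J$. For $a,b$ in the ball of radius $\sqrt d$,
$$\|a\odot a-b\odot b\|_1\le2\sqrt d\,|a-b|.$$
So the expected error with the ideal denoiser is at most $Cd/\sqrt J$.

Now restore $D_T$, whose error has $L^2$ norm at most $\varepsilon/\sqrt T$. The first two terms of (3) change by at most $4\varepsilon\sqrt{d/T}$ in expected $\ell_1$ norm. By Cauchy–Schwarz, the last changes by at most $\sqrt{2d}\,\varepsilon/T$. ∎

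**Proof of Theorem 3.** The process $\theta_t$ solves $d\theta_t=m_t(\theta_t)\,dt+d\widetilde B_t$ for a Brownian motion $\widetilde B$, and $m_t(\theta_t)$ is a martingale.

Use $N=\lceil100J\sqrt d\rceil$ Euler steps of length $h=2T/N$. Start at zero, with drift zero on the first step and drift $D_{kh}$ on the step from $kh$. Girsanov's theorem and orthogonality of martingale increments bound the KL divergence from the exact path law to the Euler path law by
$$\frac12\Big(h\,\mathbb E|X|^2+\sum_{k=1}^{N-1}h\frac{\varepsilon^2}{kh}\Big)\le\frac12\big(hd+\varepsilon^2(1+\log N)\big).$$
Over $J$ chains this totals at most $1/50$. The endpoints can therefore be coupled to exact ones with failure probability at most $1/10$.

Lemma 6 and Markov's inequality give $\delta$-accuracy. The number of calls is at most $J(N+K)=O(J^2\sqrt d)$. ∎

**An imported sampler.** We use this special case of [4, Theorem 1.1]. Suppose $\mathbb E|X'|^2\le d$, the support of $X'$ lies in a ball of radius $\varrho$, and the score error is at most $\varepsilon$. Let $s,\alpha\in(0,1)$, $\eta\in(0,1]$ and $\max(1,\varrho^2/s)\le d'\le d$. Put $\ell=C\log(2d/(\eta s\alpha))$. Then $(\sqrt{d'}+\eta d')\ell^6$ calls suffice to sample $X'+N(0,sI)$ within total variation $\alpha+\varepsilon\ell^3/\sqrt\eta$.

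Take $X'=\sqrt{t/2}\,X$, $s=1/2$ and $d'=td$. Assumption (2) is invariant under this scaling. For $1/d\le t\le1$ and $d^{-1/2}\le\eta\le1$, we can thus sample $\theta_t$ with
$$\widetilde O(\sqrt{td}+\eta td)\ \text{calls and total variation error at most}\ \frac1d+\frac{C\varepsilon\log^3d}{\sqrt\eta}. \tag{7}$$

**Proof of Corollary 4.** Take $J=\lceil C\delta^{-2}\rceil$ and
$$T=(d^{1/3}+\varepsilon\sqrt d)^{-1},\qquad \eta=\max(d^{-1/2},\,C_\delta\varepsilon^2\log^6d).$$
Sample the endpoints by (7), each within $1/(10J)$ in total variation. Since $T\sqrt d\ge1/2$, Lemma 6 gives $\delta$-accuracy. The cost is $\widetilde O_\delta(\sqrt{Td}+\varepsilon^2Td+1/T)$, which is the stated bound. ∎

## C Proof of Theorem 5

Let $J=\lceil C\delta^{-2}\rceil$. For (a), put $T=d^{-3/7}$ and draw $t$ uniformly from $[T,2T]$. For (b), put $t=T=d^{-1/2}$.

Draw $J$ endpoints by (7) with $\eta=d^{-1/2}$, at cost $\widetilde O(\sqrt{Td})$ each. Up to probability $o(1)$ they are exact copies of $\theta_t$. Fix one endpoint $\theta$ and write $\Sigma=\Sigma_t(\theta)$, so that $\operatorname{tr}\Sigma\le d$.

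**Step 1: products from forward calls.** Let $\rho=d^{-10}$. For a unit vector $a$, which may depend on the past, draw a fresh standard Gaussian $\xi$ and return
$$\rho^{-1}\big[D_t(\theta+\rho\xi+\rho a)-D_t(\theta+\rho\xi)\big].$$

Let $\mathcal N=\{|D_t-m_t|>\rho^2\}$. By (2), $\Pr(\theta\in\mathcal N)\le\varepsilon^2/(t\rho^4)$. Conditioning on $X$ shows that the laws of $\theta$ and $\theta+\rho\xi$ are within $C\rho^2\sqrt d/t$ in total variation. Hence $\beta(\theta)=\Pr_\xi(\theta+\rho\xi\in\mathcal N)$ has mean at most $C\rho^2d$.

By Cauchy–Schwarz, for every unit $a$,
$$\Pr_\xi(\theta+\rho\xi+\rho a\in\mathcal N)\le\sqrt{e\,\beta(\theta)}.$$
The second derivative of $m_t$ is a third cumulant, of norm at most $8d^{3/2}$. So with probability $1-o(1)$, each of up to $d$ adaptive products equals $\Sigma a$ within $Cd^{-8}$. Also $D_t(\theta)$ is within $\rho^2$ of $m_t(\theta)$.

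**Step 2: deflation.** We find an orthogonal projector $\Pi$ and a known $\lambda$ with $\|\Pi\Sigma\Pi\|\le\lambda$. In case (b), take $\Pi=I$ and $\lambda=\min(L\sqrt d,d)$.

In case (a), use the localisation identity [7, 8]
$$\frac{d}{dt}\mathbb E\operatorname{tr}\Sigma_t=-\mathbb E\|\Sigma_t\|_F^2.$$
It gives $\mathbb E\|\Sigma\|_F^2\le d/T$. With probability at least $0.99$, all $J$ endpoints have $\|\Sigma\|_F\le F:=10\sqrt{Jd/T}$.

Let $k=\lceil d^{2/7}\rceil$, and let $\Omega$ be a $d\times4k$ standard Gaussian matrix. Let $\Pi$ project onto the orthogonal complement of the computed columns of $\Sigma\Omega$. By Step 1, every unit $x$ in its range has $|\Omega^\top\Sigma x|\le1$.

Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ contains the top $k$ eigenvalues. Then $\|\Sigma''\|\le F/\sqrt k$. By (4), with probability $1-o(1)$,
$$|\Omega^\top\Sigma'x|\ge\tfrac12\sqrt k\,|\Sigma'x|\ \ \text{for all }x,\qquad \|\Omega^\top\Sigma''\|\le\tfrac72F.$$
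Consequently $|\Sigma x|\le\lambda:=(8F+2)/\sqrt k=O_\delta(d^{4/7})$ for unit $x$ in the range of $\Pi$.

Put $H=\Pi\Sigma\Pi$. The diagonal of $\Sigma-H$ is determined by $\Sigma(I-\Pi)$, which takes at most $4k$ further products.

**Step 3: the Gaussian step.** Let $T_j$ denote the Chebyshev polynomials, and put $q=\lceil\sqrt{J\lambda}\rceil$. Truncating the Chebyshev series of $|s|$ gives the polynomial
$$g(x)=\sqrt\lambda\Big(\frac2\pi+\frac4\pi\sum_{j=1}^q\frac{(-1)^{j+1}}{4j^2-1}T_j(2x/\lambda-1)\Big).$$
On $[0,\lambda]$ it satisfies $|g(x)-\sqrt x|\le\sqrt\lambda/(\pi q)\le J^{-1/2}$. Hence $|g(x)^2-x|\le J^{-1/2}(x+2)$, and
$$\|\operatorname{diag}(g(H)^2-H)\|_1\le\operatorname{tr}|g(H)^2-H|\le3d/\sqrt J.$$

Average the voxel-wise squares of $J$ independent vectors $g(H)\xi$, with $\xi$ standard Gaussian. The expected $\ell_1$ distance of this average from its mean is at most $\sqrt{2/J}\operatorname{tr}g(H)^2\le Cd/\sqrt J$.

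The three-term recurrence amplifies product errors by at most $O(q^2)$, since $\|2H/\lambda-I\|\le1$. The errors from Step 1 therefore contribute $o(d)$.

**Step 4: averaging.** At each endpoint we now have an estimate of
$$m_t\odot m_t+\operatorname{diag}\Sigma=\mathbb E[X\odot X\mid t,\theta],$$
with expected $\ell_1$ error at most $Cd/\sqrt J$ on the good events above.

Average these estimates over endpoints, and subtract the voxel-wise square of the average of $D_t(\theta)$. By (1), the variation between endpoints adds at most $Cd/\sqrt J$ to the expected error. Markov's inequality gives $\delta$-accuracy.

The cost is $\widetilde O_\delta(\sqrt{Td}+k+\sqrt\lambda)$, with $k=0$ in case (b). This gives both bounds. ∎

## D A covariance whose diagonal is hard to read

**Proposition 7.** *There are absolute constants $C_0,c>0$ and a random symmetric $d\times d$ matrix $A$ with the following properties.*

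*With probability $1-o(1)$, we have $I\preceq A\preceq C_0\sqrt d\,I$ and $\max_iA_{ii}\le C_0$.*

*Any algorithm making at most $c\,d^{1/4}$ adaptive products with $A$ achieves $\|\hat a-\operatorname{diag}A\|_1\le d/50$ with probability at most $0.6$.*

We need two lemmas. The first uses the Poisson kernel identity for a matrix contraction.

**Lemma 8.** *Let $N$ be a real nilpotent $K\times K$ matrix and $P(x)=(I-xN)^{-1}$. Let $\mu$ be the arcsine law on $[0,\lambda]$. Then*
$$\operatorname{tr}\Big(\int P^\top P\,d\mu\Big)^{-1}\le4K.$$

*Proof.* Write $x=\frac\lambda4(2-z-z^{-1})$, with $z$ uniform on the unit circle. Formal inversion of a power series gives a nilpotent polynomial $S$ in $N$ with $-S(I-S)^{-2}=\lambda N/4$. Then
$$I-xN=(I-zS)(I-z^{-1}S)(I-S)^{-2},$$
and so
$$P(x)=\sum_{k\in\mathbb Z}z^kS^{|k|}R,\qquad R=(I-S)(I+S)^{-1}.$$

Let $W=\sum_{k\ge0}(S^k)^\top S^k$. Parseval's identity gives $\int P^\top P\,d\mu\succeq R^\top WR$.

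Since $W-S^\top WS=I$, the nilpotent matrix $\hat S=W^{1/2}SW^{-1/2}$ satisfies $I-\hat S^\top\hat S=W^{-1}$. In particular $\|\hat S\|\le1$. With $Y=(I-\hat S)^{-1}$,
$$\operatorname{tr}(R^\top WR)^{-1}=\|W^{-1/2}Y(I+\hat S)\|_F^2\le4\operatorname{tr}\big(Y^\top(I-\hat S^\top\hat S)Y\big).$$
As $\hat SY=Y-I$, the last trace equals $\operatorname{tr}(Y+Y^\top-I)$. This is $K$, because every eigenvalue of $Y$ is one. ∎

**Lemma 9.** *Let $\omega$ be a standard Gaussian vector. An experiment observes finitely many numbers, equal to $\langle a_k,\omega\rangle$ under $P_0$ and $\langle a_k,\omega\rangle+b_k$ under $P_1$. Each $(a_k,b_k)$ is the same function of earlier observations under both laws. Let*
$$R=\inf\{|\Delta|:\langle a_k,\Delta\rangle=b_k\ \text{for all }k\}.$$
*Then $\operatorname{TV}(P_0,P_1)\le P_0(R>r)+r/2$ for every $r>0$.*

*Proof.* Apply Gram–Schmidt to the $a_k$ as they arrive, and apply the same operations to the $b_k$. For a consistent system, $R^2$ is the sum of the squared transformed shifts.

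Stop just before this sum would exceed $r^2$ or the system would become inconsistent. The stopped experiments have KL divergence at most $r^2/2$, and hence total variation at most $r/2$. They equal the full experiments when $R\le r$. ∎

**Proof of Proposition 7.**

*The matrix.* Let $n=\lceil d^{1/4}\rceil$. For $1\le j\le n$, put
$$\tau_j=n^2\sin^2\frac{(2j-1)\pi}{4n}\in[j^2/4,\,3j^2],\qquad r_j=\lceil d/j^4\rceil+16n.$$
Let $\Lambda=\bigoplus_j\tau_jI_{r_j}$. Then $\|\Lambda\|\le n^2$ and $\operatorname{tr}\Lambda\le Cd$. Define
$$A=4I+E+\frac1dG\Lambda G^\top+\operatorname{diag}(s).$$
Here $G$ is standard Gaussian with $d$ rows, $E$ is GOE with off-diagonal variance $1/d$, and $s$ is uniform on $\{0,1\}^d$. The three are independent.

With probability $1-o(1)$ we have $\|E\|\le3$, and (4) gives $\|A\|\le C\sqrt d$. With the same probability, Bernstein's inequality gives
$$\max_i|A_{ii}-4-\operatorname{tr}\Lambda/d-s_i|\le1/10. \tag{8}$$
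This proves the first assertion.

*What adaptive queries can reach.* Fix $s$ and the algorithm's random seed. We may assume its queries are orthonormal columns $q_1,\dots,q_K$ of a matrix $Q$, with $K\le cn$. Let $u_k=G^\top q_k$ be the columns of $U$, and put $M=U^\top\Lambda^2U/d$.

Condition on $E$ and on all $u_j$ and $G\Lambda u_j$ with $j<k$. These determine $q_k$. The projection of $u_k$ orthogonal to $\operatorname{span}\{\Lambda u_j:j<k\}$ is then standard Gaussian on that complement. Add an independent standard Gaussian within the span, and call the result $z_k$.

The $z_k$ form a standard Gaussian matrix $Z$, and
$$U=Z+\Lambda UN$$
for some strictly upper triangular $N$. On block $j$ this reads $U_j=Z_jP(\tau_j)$.

By (4), with probability $1-o(1)$, every block has $Z_j^\top Z_j\succeq r_jI/4$. On that event, whatever $N$ is,
$$M\succeq\frac1{64}\sum_{j=1}^nP(\tau_j)^\top P(\tau_j)=\frac n{64}\int P^\top P\,d\mu.$$
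The equality is Gauss–Chebyshev quadrature on $[0,n^2]$, which is exact because $\deg P<K\le n$. Lemma 8 now gives
$$\operatorname{tr}M^{-1}\le256K/n. \tag{9}$$

*Flipping one diagonal entry.* Enlarge the transcript by revealing $u_k$ before $Aq_k$. The observations are then adaptive affine functions of $(G,E)$. Flipping $s_i$ shifts the replies by $\pm e_i\rho_i^\top$, where $\rho_i=Q^\top e_i$.

Put $Y=\Lambda U/d$. Up to a common sign, the same shift is produced by
$$\Delta E=Q\rho_i\rho_i^\top Q^\top,\qquad \Delta G=(e_i-Q\rho_i)\,\rho_i^\top(Y^\top Y)^{-1}Y^\top.$$
Indeed, $\Delta G^\top Q=0$ and $\Delta E\,Q+\Delta G\,Y=e_i\rho_i^\top$.

In standard Gaussian coordinates, the squared length of this change is $\|\Delta G\|_F^2+\frac d2\|\Delta E\|_F^2$. So the quantity in Lemma 9 obeys
$$R_i^2\le d\,\rho_i^\top M^{-1}\rho_i+\tfrac d2|\rho_i|^4.$$
Since $\sum_i\rho_i\rho_i^\top=I$, on the event (9) we have
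$$\frac1d\sum_iR_i\le16\sqrt{K/n}+K/\sqrt d.$$

Take $r=1/50$ and $c$ small. For every $s$, Lemma 9 bounds the total variation caused by a flip, averaged over $i$, by $0.03$. Any estimate of the uniform vector $s$ therefore has an expected error fraction of at least $0.485$.

By (8), rounding a successful $\hat a$ gives an error fraction of at most $0.05$. The success probability is thus at most $0.565+o(1)$. ∎

## E Proof of Theorem 2

**The law.** Draw $A$ from Proposition 7, and work on the event in its first assertion. Put $\Gamma=A/(4C_0)$ and $T=d^{-1/2}$. Then $\Gamma_{ii}\le1/4$ and $T\|\Gamma\|\le1/4$. Define
$$I(t)=\tfrac12\log\det(I+t\Gamma),\qquad I_*=\sqrt d/(10C_0)\le I(T).$$

Draw $\kappa$ uniformly from $[I_*/4,I_*/2]$. Draw $n=\lceil e^\kappa\rceil$ independent words $x_j\sim N(0,\Gamma)$, and let $X$ be uniform on them.

Since $\|\Gamma\|I_*\le\operatorname{tr}\Gamma/8$, Gaussian concentration puts each word in the ball of radius $\sqrt d$ except with probability $e^{-I_*}$. A union bound and Chebyshev's inequality show that, with probability $1-o(1)$, the law satisfies (1) and
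$$\|v-\operatorname{diag}\Gamma\|_1=o(d). \tag{10}$$

**The network.** Let $\ell=\lceil(6b+9)\log d\rceil$. Under the Gaussian prior $N(0,\Gamma)$, let $p_t$ be the density of $\theta_t$, and let $m_t^G(\theta)=\Gamma(I+t\Gamma)^{-1}\theta$ be the posterior mean. Define
$$\iota(x,\theta)=\log\frac{p_t(\theta\mid x)}{p_t(\theta)},\qquad W(\theta)=\frac1n\sum_je^{\iota(x_j,\theta)}.$$

The default reply is
$$D_t^0(\theta)=\sum_{j<\ell}(-t\Gamma)^j\Gamma\theta\quad(t\le T),\qquad D^0_t(\theta)=\theta/t\quad(t>T).$$
Let $D_t^1=m_t$ on the closed set $\{W\ge e^\ell\}$, and $D_t^1=D_t^0$ elsewhere. At each $t$, use $D_t=D_t^1$ if it satisfies (2), and $D_t=m_t$ otherwise. This network is always admissible.

**Most levels use $D^1_t$.** Fix $\kappa$ and $t$. Averaged over the words, $(X,\theta_t)$ has the Gaussian joint law. Diagonalising $\Gamma$, with eigenvalues $\lambda_i$, gives
$$\iota(X,\theta_t)-I(t)\overset{\rm law}{=}\sum_ia_ig_ig_i',\qquad a_i^2=\frac{t\lambda_i}{1+t\lambda_i},$$
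for independent standard normals $g_i,g_i'$. As $a_i\le1$ and $\sum_ia_i^2\le2I(t)$, Bernstein's inequality gives
$$\Pr\big(|\iota-I(t)|>C(\sqrt{I(t)\ell}+\ell)\big)\le2e^{-\ell}. \tag{11}$$

Call $t$ *critical* if $|I(t)-\kappa|\le C_1\sqrt{I_*\ell}$, with $C_1$ large. Put $\Delta=\sqrt t\,|D_t^1(\theta_t)-m_t(\theta_t)|$.

Both $\sqrt t\,|m_t-\theta_t/t|$ and $\sqrt t\,|D_t^0-\theta_t/t|$ have fourth moment $O(d^2)$. The first is the norm of a conditional mean of standard Gaussian noise. The second vanishes for $t>T$ and is at most $2|\theta_t|/\sqrt t$ otherwise. Thus $\mathbb E\Delta^4\le Cd^2$.

We claim that every noncritical $t$ satisfies
$$\mathbb E\Delta\le C\sqrt d\,e^{-\ell/2}. \tag{12}$$

*Case $I(t)>\kappa$.* By (11), $\iota(X,\theta_t)\ge\kappa+\ell+1$ except with probability $2e^{-\ell}$. On that event $W\ge e^\ell$ and $\Delta=0$. Cauchy–Schwarz gives (12).

*Case $I(t)<\kappa$.* Here $t<T$, and (11) gives $\iota\le\kappa-\ell$ except with probability $2e^{-\ell}$. Given the words, $\theta_t$ has density $Wp_t$. Therefore
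$$\mathbb E|m_t-m_t^G|=\mathbb E\Big|\frac1n\sum_je^{\iota(x_j,\theta)}\big(x_j-m_t^G(\theta)\big)\Big|,$$
where on the right $\theta\sim p_t$ is independent of the words.

Given $\theta$, the summands are independent and centred. Split them according to whether $\iota\le\kappa-\ell$, and centre each part. We use the bound $\mathbb E|X-m_t^G|^2\le d/t$.

The part with $\iota\le\kappa-\ell$ has second moment at most $e^{-\ell}d/t$. The other part has expected norm at most
$$2\,\mathbb E[|X-m_t^G|;\ \iota>\kappa-\ell]\le2\sqrt{2e^{-\ell}d/t}.$$
Finally, $\sqrt t\,\mathbb E|D_t^0-m_t^G|\le4^{-\ell}\sqrt d$. This proves (12).

Hölder's inequality now gives
$$\mathbb E\Delta^2\le(\mathbb E\Delta)^{2/3}(\mathbb E\Delta^4)^{1/3}\le Cde^{-\ell/3}\le\varepsilon^2/d.$$
So at a noncritical level, $D_t=D_t^1$ with probability at least $1-1/d$ over the words.

**Condition (J).** The level $T$ is noncritical, with $I(T)>\kappa$. Decode $\theta_T$ as the unique word with $\iota\ge\kappa+\ell$, choosing any word if there is no unique one.

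The true word fails this test with probability at most $2e^{-\ell}$. By Markov's inequality, some other word passes it with probability at most $2e^{-\ell}$. Hence the expectation of $\operatorname{tr}\Sigma_T$, restricted to the event that all words lie in the ball, is at most $16de^{-\ell}$.

Two applications of Markov's inequality give (J) with $L=1$, with probability $1-o(1)$ over the words.

**The reduction.** Suppose a $\delta$-accurate algorithm makes $K\le c_bd^{1/4}/\log d$ calls. Run it against $D^0$. Given $A$, its queries are independent of $\kappa$ and the words.

A fixed level is critical with probability at most $C\sqrt{\ell/I_*}$. At a fixed query $\mathbb EW=1$, so $W\ge e^\ell$ with probability at most $e^{-\ell}$. Outside an event of probability
$$K\big(C\sqrt{\ell/I_*}+1/d+e^{-\ell}\big)=o(1),$$
the actual network therefore agrees with $D^0$ in a neighbourhood of every query.

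The run against $D^0$, including its Jacobian–vector products, can be simulated with $2K\ell$ products with $A$. Take $\delta_0=1/(400C_0)$. By (10), its output multiplied by $4C_0$ is within $d/50$ of $\operatorname{diag}A$ in $\ell_1$, with probability at least $2/3-o(1)$. For small $c_b$, this contradicts Proposition 7. ∎
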